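\documentclass{article}
\usepackage[a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\loss}{\mathsf{L}}
\newcommand{\risk}{\mathrm{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{A short convergence proof for threshold risk learning\\ using a smoothed norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holland showed that normalized stochastic gradient descent with momentum, run without clipping, finds nearly stationary points of a threshold risk with high probability. His proof applies a concentration theorem for vector-valued martingales at every iteration and then takes a union bound. We give a self-contained proof that uses neither step. Measured in a smoothed norm, the momentum error satisfies a one-step inequality that telescopes, and all that remains to be estimated is one real martingale with bounded increments. The assumptions and the algorithm are unchanged. The resulting bound is stronger, since it has no $\log T$ factor and its leading term does not depend on the confidence level.
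\end{abstract}

\tableofcontents

\section{Introduction}

How much probability theory does it take to trust a single run of a learning algorithm? For methods that follow a moving average of stochastic gradients, the usual answer is that one must first show the average to be close to the true gradient at every step. This is a statement about many weighted sums of dependent random vectors, and it calls for dimension-free concentration inequalities.

The main theorem of Holland \cite[Thm.~3]{holland} is proved in this way. It concerns \emph{threshold risks} (T-risks), which penalize deviations of a random loss on both sides of a threshold. It says that over $T$ steps of normalized gradient descent with momentum, the average gradient norm is of order $T^{-1/4}$ up to logarithmic factors, with high probability. This conclusion, however, depends on the momentum errors only through their \emph{sum of norms}. We bound that sum directly, and obtain the following.
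\begin{itemize}
\item A proof of the full theorem whose only concentration step is one use of the scalar Azuma--Hoeffding inequality. The key estimate (Lemma~\ref{lem:step}) follows from the triangle inequality and the non-negativity of a square.
\item Smaller coefficients (Theorem~\ref{thm:main}). With gradient bound $\Gamma$ and failure probability $\delta$, the quantity $16\Gamma\sqrt{\log(3T/\delta)}$ in the leading term becomes $6\Gamma$.
\end{itemize}
The setting and earlier arguments are reviewed in \S\ref{sec:background}. The smoothed norm appears in \S\ref{sec:dispersion}, and the guarantee is stated and discussed in \S\ref{sec:learning}. Complete proofs are in \S\ref{sec:proofs}--\S\ref{sec:facts} of the appendix. They invoke no result of \cite{holland}.

\section{Background}\label{sec:background}

\subsection{Notation}

\paragraph{Random quantities}
Each candidate $h\in\HH$ incurs a random loss $\loss(h)$. Almost surely, $h\mapsto\loss(h)$ is Fr\'echet differentiable, with derivative $\loss'(h)$. The learner receives independent copies $\loss_1,\loss_2,\ldots$ of $\loss$, and $\FF_t$ denotes the history through step $t$. As in \cite{holland}, losses, gradients and iterates are understood to be measurable, and the risk to be finite. Expectations of vectors are Bochner integrals.

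\paragraph{Norms}
We write $\nm{\cdot}$ for the norms of both $\HH$ and its dual, $\ip{\cdot}{\cdot}$ for their pairing, and $\nm{\cdot}_\infty$ for the supremum norm of a real function. We put $K=\sup_{h\in\HH}\nm{\loss'(h)}$.

\subsection{Review of T-risk learning}\label{sec:review}

\paragraph{The risk}
Let $\rho=\rho(\cdot;\alpha)$, with $-\infty\le\alpha\le2$, belong to the Barron class \cite{barron}:
\[
\rho(x;\alpha)=\frac{|\alpha-2|}{\alpha}\left(\Big(1+\frac{x^2}{|\alpha-2|}\Big)^{\alpha/2}-1\right),
\]
where the cases $\alpha\in\{-\infty,0,2\}$ are defined as limits. Each such function is twice continuously differentiable. Fix $\theta,\eta\in\RR$ and $\sigma>0$, and set $\rho_\sigma(x)=\rho(x/\sigma)$. The T-risk and its stochastic gradient are
\[
\risk(h)=\eta\theta+\E\rho_\sigma(\loss(h)-\theta),\qquad
G(h)=\rho_\sigma'(\loss(h)-\theta)\,\loss'(h).
\]

\paragraph{The algorithm}
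Given a horizon $T$, set $a=T^{-3/4}$ and $b=1-T^{-1/2}$. Start from any $h_1\in\HH$ and $M_0=0$. For $t=1,\ldots,T$, let $G_t$ be $G(h_t)$ computed with the loss $\loss_t$, and put
\begin{equation}\label{eq:alg}
M_t=bM_{t-1}+(1-b)G_t,\qquad h_{t+1}=h_t-a\widetilde M_t,
\end{equation}
where $\widetilde M_t$ is a unit vector with $\ip{M_t}{\widetilde M_t}=\nm{M_t}$.

\paragraph{The guarantee}
The hypotheses of \cite[Thm.~3]{holland} are as follows.
\begin{itemize}
\item[A0.] $\HH$ is a reflexive Banach space with Fr\'echet differentiable norm, and for all $x,y\in\HH$,
\[
\nm{x+y}^2\le\nm{x}^2+\ip{\nabla\nm{x}^2}{y}+\nm{y}^2.
\]
\item[A1.] There is $0<\Gamma<\infty$ such that for each $h\in\HH$, $\nm{G(h)}\le\Gamma$ almost surely.
\item[A2.] $\E\nm{\loss'(h)-\loss'(k)}\le\lambda_1\nm{h-k}$ for all $h,k\in\HH$.
\item[A3.] $\E K^2<\infty$.
\end{itemize}
Written out in full, the smoothness coefficient used there is
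\[
\lambda=\frac{\lambda_1\nm{\rho'}_\infty}{\sigma}+\frac{\nm{\rho''}_\infty}{\sigma^2}\big(2\E K^2+\E K\big).
\]
Let $\Delta=\risk(h_1)-\risk(h_{T+1})$. The conclusion is that for each $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:bound}
\frac1T\sum_{t=1}^T\nm{\partial_h\risk(h_t)}\le\frac{c_1}{T^{1/4}}+\frac{c_2}{\sqrt T}+\frac{\lambda}{2T^{3/4}},
\end{equation}
where
\begin{equation}\label{eq:old}
c_1=\Delta+16\Gamma\sqrt{\log(3T/\delta)}+2\lambda,\qquad c_2=20\Gamma\log(3T/\delta)+2\Gamma.
\end{equation}
The bound is trivial when $\lambda=\infty$, so we assume $\lambda<\infty$ throughout.

\subsection{Closely related work}

\paragraph{Unrolling the momentum}
Holland's proof follows Cutkosky and Mehta \cite{cm21}. The error $e_t=M_t-\partial_h\risk(h_t)$ is expanded into an initial term and two geometrically weighted sums. The sum containing the noise is bounded using a Freedman-type inequality in Banach spaces \cite[Lem.~14]{cm21}, and the $T$ resulting events are combined by a union bound. One could use the inequalities of Pinelis \cite{pinelis} instead, but the argument would still rest on a vector concentration theorem. Recent in-expectation analyses under heavy-tailed noise also unroll the error and use vector martingale inequalities \cite{liuzhou,hps}. From this line of work we retain the one-step identity for $e_t$ and the descent inequality for normalized updates, as given by Cutkosky and Mehta \cite{cm20,cm21}. We also retain Holland's splitting of $G(h)-G(k)$ into two terms.

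\paragraph{Scalar concentration}
The closest argument we know is that of Li, Rakhlin and Jadbabaie \cite[App.~C]{lrj} for Adam. They sum a recursion for the \emph{squared} momentum error and apply Azuma--Hoeffding to its cross terms, so the idea of summing before concentrating is already present in their work. Their method can be adapted to (\ref{eq:alg}), but squaring brings three more steps: Young's inequality to separate the drift of the gradient, an almost sure bound on $e_t$ to control the martingale increments, and Cauchy--Schwarz to return to first powers. A direct adaptation also leaves $\delta$ in the $T^{-1/4}$ term. Lemma~\ref{lem:step} dispenses with these steps and avoids that loss. For normalized descent with mini-batches, H\"ubler, Fatkhullin and He \cite{hfh} apply scalar concentration to the cosine between the true and estimated gradients. They report that correlations obstruct an extension of their argument to momentum.

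\paragraph{Smoothed norms}
The function used below is the familiar pseudo-Huber, or Charbonnier, function (see \cite{barron}). Rounding off a norm at the origin before expanding it to second order is a classical device in stochastic analysis, and smoothed Lyapunov functions are well established in stochastic approximation \cite{chen}. Our contribution is the use of this device on the momentum error, and the proof of (\ref{eq:bound}) that results.

\section{Dispersion of the momentum error}\label{sec:dispersion}

Condition A0 forces the parallelogram law, so $\HH$ is a Hilbert space (\S\ref{sec:hilbert}). We identify it with its dual. Remark~\ref{rmk:banach} shows that the argument also covers non-Hilbert norms.

At each step, the momentum error is contracted by the factor $b$, shifted by a small change in the true gradient, and perturbed by centered noise. The norm handles the first two operations well, but its corner at the origin prevents a uniform second-order bound on the effect of the noise. We therefore fix $r>0$ and measure the error by
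\[
\psi(x)=\sqrt{r^2+\nm{x}^2}-r.
\]
This is itself a Barron dispersion, namely $r\rho(\nm{x}/r;1)$. Clearly
\begin{equation}\label{eq:sandwich}
0\le\psi(x)\le\nm{x}\le\psi(x)+r.
\end{equation}

\begin{lem}[Contraction, drift and noise]\label{lem:step}
Let $0\le b\le1$ and $x,d\in\HH$. Put $v=bx+d$ and $w=v/\sqrt{r^2+\nm{v}^2}$. Then for every $y\in\HH$,
\[
\psi(bx+d+y)\le b\,\psi(x)+\nm{d}+\ip{w}{y}+\frac{\nm{y}^2}{2r}.
\]
\end{lem}

The vector $w$ does not depend on the noise $y$, and $\nm{w}\le1$ however large $x$ may be. Along the trajectory, the terms $\ip{w}{y}$ are therefore bounded martingale differences.

\section{Learning algorithm analysis}\label{sec:learning}

\subsection{Regularity of the T-risk}

A single expansion gives both the smoothness of the risk and the unbiasedness of its stochastic gradients.

\begin{lem}[First-order expansion]\label{lem:risk}
Under A1--A3, the map $g(h)=\E G(h)$ is $\lambda$-Lipschitz, and for all $h,u\in\HH$,
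\[
\big|\risk(h+u)-\risk(h)-\ip{g(h)}{u}\big|\le\frac\lambda2\nm{u}^2.
\]
In particular, $\partial_h\risk=g$.
\end{lem}

\subsection{Convergence to stationary points}

\begin{thm}[High-probability stationarity]\label{thm:main}
Assume A0--A3, and run (\ref{eq:alg}) for $T\ge1$ steps. For each $0<\delta<1$, with probability at least $1-\delta$, the bound (\ref{eq:bound}) holds with
\begin{equation}\label{eq:new}
c_1=\Delta+6\Gamma+2\lambda,\qquad c_2=4\Gamma\sqrt{2\log(1/\delta)}+2\Gamma.
\end{equation}
On the same event, it holds with the coefficients (\ref{eq:old}).
\end{thm}

The leading term is free of $\delta$ because the proof bounds the average gradient norm, path by path, by terms that do not involve $\delta$ plus an average of $T$ bounded martingale differences. That average fluctuates only on the scale $T^{-1/2}$.

\begin{rmk}[Other norms and domains]\label{rmk:banach}
Suppose that $\HH$ is reflexive and that, in place of A0, the squared dual norm is Fr\'echet differentiable and satisfies
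\[
\nm{x+y}^2\le\nm{x}^2+\ip{\nabla\nm{x}^2}{y}+C\nm{y}^2
\]
for some $C\ge1$, as in \cite{cm21}. Define $\psi$ on the dual space. The proof of Lemma~\ref{lem:step} goes through with $w=\nabla\nm{v}^2/(2\sqrt{r^2+\nm{v}^2})$, which still has norm at most one, and with last term $C\nm{y}^2/(2r)$. Taking $r=\sqrt C\,\Gamma T^{-1/4}$ then gives (\ref{eq:new}) with $6\sqrt C\,\Gamma$ in place of $6\Gamma$.

Also, A1--A3 are used only on segments between iterates. It thus suffices to impose them on a convex set containing $h_1,\ldots,h_{T+1}$, with $g$ serving as the derivative of $\risk$ relative to that set.
\end{rmk}

\paragraph{Limitations}
We control the time average of the momentum error. Unrolling also controls each individual error, which is unnecessary for (\ref{eq:bound}) but is used for the burn-in guarantees of \cite{cm21}. Like the original theorem, ours takes A1 as a hypothesis. The base losses may be heavy-tailed, but the transformed gradients must be bounded, so we do not address the question in \cite{hfh} about momentum under moment assumptions alone.

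\appendix

\section{Appendix summary}

\begin{itemize}
\item \S\ref{sec:proofs}: proofs of Lemma~\ref{lem:step}, Lemma~\ref{lem:risk} and Theorem~\ref{thm:main}.
\item \S\ref{sec:facts}: the parallelogram law and the Azuma--Hoeffding inequality.
\end{itemize}

\section{Detailed proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The number $\psi(x)+r$ is the norm of $(x,r)$ in the $\ell^2$-sum $\HH\oplus\RR$. The triangle inequality applied to $(v,r)=b(x,r)+(1-b)(0,r)+(d,0)$ gives
\[
\psi(v)\le b\,\psi(x)+\nm{d}.
\]
Next let $p=\psi(v)+r\ge r$ and $q=\psi(v+y)+r$. Since $(q-p)^2\ge0$,
\[
\psi(v+y)-\psi(v)=q-p\le\frac{q^2-p^2}{2p}=\frac{2\ip{v}{y}+\nm{y}^2}{2p}\le\ip{w}{y}+\frac{\nm{y}^2}{2r}.
\]
Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Almost surely $\loss$ is $K$-Lipschitz. Adding and subtracting $\rho_\sigma'(\loss(h)-\theta)\loss'(k)$ therefore gives
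\[
\nm{G(h)-G(k)}\le\frac{\nm{\rho'}_\infty}{\sigma}\nm{\loss'(h)-\loss'(k)}+\frac{\nm{\rho''}_\infty}{\sigma^2}K^2\nm{h-k}.
\]
Taking expectations shows that $g$ is $\lambda$-Lipschitz. The function $s\mapsto\rho_\sigma(\loss(h+su)-\theta)$ is almost surely Lipschitz on $[0,1]$, with derivative $\ip{G(h+su)}{u}$. Integrate this derivative and take expectations. Fubini's theorem applies by A1, and yields
\[
\risk(h+u)-\risk(h)-\ip{g(h)}{u}=\int_0^1\ip{g(h+su)-g(h)}{u}\,\mathrm{d}s.
\]
The integrand is at most $\lambda s\nm{u}^2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\beta=1-b=T^{-1/2}$ and $r=\Gamma T^{-1/4}$. With $h_0=h_1$, write
\[
g_t=g(h_t),\qquad e_t=M_t-g_t,\qquad \epsilon_t=G_t-g_t.
\]
Since $\loss_t$ is independent of $\FF_{t-1}$, we have $\E[\epsilon_t\mid\FF_{t-1}]=0$. By A1, $\nm{\epsilon_t}\le2\Gamma$ almost surely, and $\nm{e_0}=\nm{g_1}\le\Gamma$. By Lemma~\ref{lem:risk}, $\nm{g_{t-1}-g_t}\le\lambda a$.

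\emph{Descent.} We have $\ip{g_t}{\widetilde M_t}=\nm{M_t}-\ip{e_t}{\widetilde M_t}\ge\nm{g_t}-2\nm{e_t}$, so Lemma~\ref{lem:risk} gives
\[
\risk(h_{t+1})\le\risk(h_t)-a\nm{g_t}+2a\nm{e_t}+\lambda a^2/2.
\]
Summing over $t$ and dividing by $aT=T^{1/4}$, we get
\begin{equation}\label{eq:descent}
\frac1T\sum_{t=1}^T\nm{g_t}\le\frac{\Delta}{T^{1/4}}+\frac2T\sum_{t=1}^T\nm{e_t}+\frac{\lambda}{2T^{3/4}}.
\end{equation}

\emph{Momentum error.} By (\ref{eq:alg}), $e_t=be_{t-1}+b(g_{t-1}-g_t)+\beta\epsilon_t$. Lemma~\ref{lem:step} gives
\[
\psi(e_t)\le b\,\psi(e_{t-1})+\lambda a+\beta\ip{w_t}{\epsilon_t}+2\beta^2\Gamma^2/r,
\]
where $\nm{w_t}\le1$. Here $w_t$ is a function of $M_{t-1}-g_t$, and so is $\FF_{t-1}$-measurable. Sum over $t$, using $\sum_{t=1}^T\psi(e_{t-1})\le\Gamma+\sum_{t=1}^T\psi(e_t)$, and divide by $\beta T$. Together with (\ref{eq:sandwich}), this gives
\begin{equation}\label{eq:tracking}
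\frac1T\sum_{t=1}^T\nm{e_t}\le\underbrace{r+\frac{\lambda a}{\beta}+\frac{2\beta\Gamma^2}{r}}_{=\,(\lambda+3\Gamma)/T^{1/4}}+\frac{\Gamma}{\sqrt T}+\frac1T\sum_{t=1}^T\ip{w_t}{\epsilon_t}.
\end{equation}

\emph{Concentration.} The terms $\ip{w_t}{\epsilon_t}$ are real martingale differences bounded in absolute value by $2\Gamma$. By Azuma--Hoeffding (\S\ref{sec:azuma}), their average is at most $2\Gamma\sqrt{2\log(1/\delta)/T}$ with probability at least $1-\delta$. Inserting (\ref{eq:tracking}) into (\ref{eq:descent}) now proves (\ref{eq:bound}) with the coefficients (\ref{eq:new}). These are no larger than those in (\ref{eq:old}), because $\log(3T/\delta)\ge\max\{1,\log(1/\delta)\}$.
\end{proof}

\section{Additional technical facts}\label{sec:facts}

\subsection{The parallelogram law}\label{sec:hilbert}

Adding A0 for $y$ and for $-y$ gives $\nm{x+y}^2+\nm{x-y}^2\le2\nm{x}^2+2\nm{y}^2$. Applying this to the pair $(x+y,x-y)$ gives the reverse inequality. Equality thus holds for all $x,y$, and any norm with this property comes from an inner product \cite{jvn}.

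\subsection{The Azuma--Hoeffding inequality}\label{sec:azuma}

We use the following classical statement \cite{hoeffding,azuma}. Let $X_1,\ldots,X_T$ be real random variables adapted to $(\FF_t)$, with $\E[X_t\mid\FF_{t-1}]=0$ and $|X_t|\le c$ almost surely. Then $\sum_{t=1}^TX_t\le c\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

For the standard proof, scale so that $c=1$. Convexity gives $\exp(sX_t)\le\cosh s+X_t\sinh s$, so successive conditioning yields $\E\exp(s\sum_tX_t)\le(\cosh s)^T\le\exp(Ts^2/2)$. For $s>0$, Markov's inequality then bounds the probability of $\sum_tX_t>sT$ by $\exp(-Ts^2/2)$. Take $s=\sqrt{2\log(1/\delta)/T}$.

\end{document}
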